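# How Long Does Perturbation Last? Sharp Extrapolation Horizons for Perturbed Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cen, Zhu, Shen and Shi showed that perturbing the prefix gives a language model an extrapolation guarantee for the next token, whatever the base model. We determine for how many generated tokens a guarantee of this kind can survive, under uniform token replacement on prompts of length $L$. For the worst unseen prompt, the horizon is of order $L$. For a typical unseen prompt, there is a sharp transition. Suppose that the model answers after $\tau L\log L/\kappa$ tokens, where $\kappa$ is given by a variational formula, and that training covers a fraction $\exp(-L^a)$ of all prompts. If $\tau+a<1$, any two models that agree on a random training support nearly agree on almost all prompts. If $\tau+a>1$, every such support admits two models that agree exactly on it and disagree almost completely on almost all other prompts. If $\tau>1$, no unseen prompt is protected.

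*Keywords and phrases:* Chain of thought, extrapolation, language models, perturbation, phase transition.

## 1 Introduction

### 1.1 Overview

Language models often generate many intermediate tokens before giving an answer. A guarantee about their behaviour on unseen prompts should therefore apply to that answer.

Cen et al. (2026a) proposed perturbed autoregressive models, in which a base model predicts from a randomly altered prefix. Their robustness theorem limits how much two such models can differ near the training support if they agree on it. It needs no assumption on the base model, but it concerns a single token.

We find how far such a theorem can be extended along the generated sequence. Guarantees remain available for a number of tokens that grows with the prompt length. Beyond a horizon that we identify, none is possible.

### 1.2 Motivation

The question comes from Algorithm 2 of Cen et al. (2026a), which keeps the stored prefix intact and draws a new perturbation at every step. During generation the base model therefore sees many independent noisy copies of the prompt, and it may combine them to undo the perturbation.

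Two obstacles slow this down. The model can record only one token about each copy, and it reads its own records through the noise. The lifetime of the guarantee depends on how efficiently these obstacles can be overcome.

### 1.3 Related works

Extrapolation uncertainty was introduced for regression by Shen and Meinshausen (2025) and adapted to language models by Cen et al. (2026a). Cen et al. (2026b) learn the perturber and prove consistency of the resulting estimator. These works do not track extrapolation uncertainty over a generation. Yang et al. (2026) describe a different way in which intermediate tokens harm generalization, through shortcuts in the trace.

The closest mathematical work is by Goyal, Kindler and Saks (2008). Their generalized noisy decision trees ask arbitrary binary questions about noisy copies of an input. They proved that recovering $L$ bits takes $\Omega(L\log L)$ questions. They also gave a broadcast protocol of linear cost for the Hamming weight. We use their idea of averaging log-likelihood ratios over neighbouring inputs, and Theorem 1 adapts their sensitivity bound and their weight protocol. A lower bound for recovery does not by itself give extrapolation, because a model might recognize unseen prompts without recovering them.

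Sharp constants are known for restricted questions, such as single coordinates (Wang et al., 2024; Gu et al., 2025) and pooled tests (Hintze et al., 2024). Here the questions are arbitrary and their answers are read back with noise.

We also use several classical ideas:

- Lemma S1 is a Bessel bound of the kind used in communication-constrained inference (Acharya et al., 2020).
- Lemma S3 combines Maurey's sampling argument (Pisier, 1981) with the likelihood truncation of channel resolvability (Han and Verdú, 1993).
- Our construction estimates, verifies and then repairs, following Chernoff (1959) and Yamamoto and Itoh (1979). It uses superimposed codes (Kautz and Singleton, 1964) and codewords written jointly by noisy readers (Gallager, 1988).

### 1.4 Contribution and organization

We establish three properties. (i) The *worst-case horizon* is of order $L$ (Theorem 1). (ii) *Persistence* holds when $\tau+a<1$: agreement on a random support transfers to typical prompts, simultaneously for all base models (Theorem 2). (iii) *Collapse* holds when $\tau+a>1$, for every support (Theorem 3). The last two are our main result. Together they give a *scaling law* between generation length and the required training support (Corollary 1).

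Section 2 describes the model, Section 3 states the results and Section 4 concludes. All proofs are in the Supplement.

## 2 Methodology

### 2.1 Models and generation

Identify the vocabulary with $\mathcal V=\mathbb Z_q$, where $q\ge2$. Let $\mathcal X^*=\mathcal V^L$ be the set of prompts, with the Hamming distance. The perturber $T$ independently replaces each token by a uniform one with probability $\beta\in(0,1)$. This is the perturber in Proposition 2 of Cen et al. (2026a), with uniform replacements applied to the whole prefix. Write
$$
\rho=1-\beta,\qquad p=\beta/q,\qquad B=1+\rho/p .
$$
A token $u$ is thus read as $v$ with probability $W(v|u)=p+\rho\mathbf 1\{v=u\}$.

A base model is any map from finite strings to distributions on $\mathcal V$. Given a prompt $x$, step $t$ draws a fresh perturbation of $(x,Z_1,\dots,Z_{t-1})$ and samples $Z_t$ from the base model at that string. The base model knows $t$ from the length of its input.

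We regard $Z_n$ as the answer. Let $P_x$ be the law of $Z=(Z_1,\dots,Z_n)$, and let $Q(\cdot|x)$ be the law of $Z_n$. The class of answer laws $Q$ obtained from all base models is $\mathcal P_n$.

Throughout, $q$ and $\beta$ are fixed, limits are taken as $L\to\infty$, and logarithms are natural. We write $\operatorname{avg}$ for a uniform average.

### 2.2 Test design

A *test* on $d$ tokens is a map $f$ from $\mathcal V^d$ to distributions on $\mathcal V$. Its output on a perturbed copy of $x$ has law $Tf(\cdot|x)$. Given $Z_{<t}$, the law of $Z_t$ is $Tf(\cdot|x)$ for a test $f$ depending on $Z_{<t}$, obtained by averaging over the perturbation of the generated tokens.

Let $\mathcal E_d$ be the set of vectors in $\mathcal V^d$ with exactly one nonzero entry. Define
$$
\kappa(f)=\frac1{q-1}\sum_{e\in\mathcal E_d}\mathrm{KL}\big(Tf(\cdot|0)\,\|\,Tf(\cdot|e)\big),\qquad
\kappa=\sup_{d,f}\kappa(f),\qquad n_*=\frac{L\log L}{\kappa}.
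$$
The constant $\kappa$ measures the total evidence that one generated token can give against single-token changes of the prompt.

## 3 Theoretical analysis

We first define the two notions of uncertainty, and then give matching bounds for each.

### 3.1 Definition and basic properties

Let $\mathcal X\subseteq\mathcal X^*$ be a nonempty training support. Write $\mathrm{TV}_x(Q,Q')$ for the total variation distance between $Q(\cdot|x)$ and $Q'(\cdot|x)$.

**Definition 1 (Uncertainty after $n$ tokens).** With suprema over all $Q,Q'\in\mathcal P_n$ that agree at every $x\in\mathcal X$, set
$$
\mathcal U_n(\delta)=\sup_{Q,Q'}\ \max_{x:\,d(x,\mathcal X)\le\delta}\mathrm{TV}_x(Q,Q'),\qquad
\overline{\mathcal U}_n=\sup_{Q,Q'}\ \operatorname*{avg}_{x\notin\mathcal X}\mathrm{TV}_x(Q,Q').
$$
Put $\mathcal U_n^{(\infty)}=\mathcal U_n(L)$, and put $\overline{\mathcal U}_n=0$ if $\mathcal X=\mathcal X^*$.

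Restricting the base class can only decrease these quantities. They are therefore exactly the best bounds that hold for every base class. For $n=1$, Theorem 3 and Proposition 2 of Cen et al. (2026a) give $\mathcal U_1(\delta)\le2\min\{(1-\beta)\delta,1\}$.

**Proposition 1 (Size of $\kappa$).** We have
$$
\rho\log B\le\kappa\le(q-1)(B+1)\rho\log B .
$$
For fixed $q$, the constant $\kappa$ is of order $\beta^{-1}\log(1/\beta)$ as $\beta\to0$.

The test that copies one token has value $\rho\log B$. Under weak perturbation, copying is thus less efficient than the best test by a factor of order $1/\beta$.

### 3.2 Extrapolation horizons of the perturbed model class

**Theorem 1 (Worst-case horizon).**

(i) If every unseen prompt has at least a fraction $\theta>0$ of its Hamming neighbours in $\mathcal X$, then
$$\mathcal U_n^{(\infty)}\le\sqrt{2\kappa n/(\theta L)}.$$

(ii) There is a constant $C=C(q,\beta)$ such that, for every $\mathcal X\ne\mathcal X^*$,
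$$\mathcal U_n(1)\ge1-C\sqrt{L/n}.$$

For example, $\mathcal X=\{x:\sum_i x_i=0\}$ satisfies (i) with $\theta=1/(q-1)$. Its uncertainty tends to zero if $n/L\to0$ and to one if $n/L\to\infty$. Part (i) applies at every fixed intensity, whereas the earlier one-token bound is informative only for $\beta>1/2$.

The models in (ii) differ at a single prompt. Typical prompts are protected for longer. In the next three statements,
$$
n=(\tau+o(1))\,n_*,\qquad \tau\ge0,\qquad 0\le a<1,
$$
with $\tau$ and $a$ fixed.

**Theorem 2 (Persistence).** Suppose that $\tau+a<1$. Include each prompt in $\mathcal X$ independently with probability $\exp(-L^a)$. Then, in probability,
$$
\sup_{Q,Q'\in\mathcal P_n}\Big|\operatorname*{avg}_{x\in\mathcal X}\mathrm{TV}_x(Q,Q')-\operatorname*{avg}_{x\in\mathcal X^*}\mathrm{TV}_x(Q,Q')\Big|\longrightarrow0 .
$$
In particular, $\overline{\mathcal U}_n\to0$ in probability.

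The models may be chosen after seeing $\mathcal X$, and they need only agree approximately on it. The proof works on Hamming spheres of radius about $k=L^b$. Such a sphere has about $L^{(1-b)k}$ points, while most of any answer law on it can be described with about $L^{\tau k}$ tokens. When $b<1-\tau$, this description is too short to single out a random subset.

**Theorem 3 (Collapse).**

(i) If $\tau+a>1$, then $\overline{\mathcal U}_n\to1$, uniformly over supports with $|\mathcal X|\le2q^L\exp(-L^a)$.

(ii) If $\tau>1$, then for every support there are $Q,Q'\in\mathcal P_n$ that agree on $\mathcal X$ and satisfy $\mathrm{TV}_x(Q,Q')\ge1-o(1)$ at every $x\notin\mathcal X$. The error term is uniform in $\mathcal X$ and $x$.

**Corollary 1 (Scaling law).** If $0<\tau<1$, the smallest support with $\overline{\mathcal U}_n\le1/2$ has size
$$
q^L\exp\!\big(-L^{1-\tau+o(1)}\big).
$$
If $\tau>1$, it has size $q^L$ for all large $L$.

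Theorem 3 rests on the following construction.

**Proposition 2 (Reconstruction).** Let $0<\sigma<\tau$. There is an integer $m$ such that the following holds for all large $L$. Given a group of $m$ prompt positions, a base model can generate at most $(\tau m/\kappa)\log L$ tokens such that one perturbed copy of them suffices to decode the group. The error probability is at most $L^{-\sigma}$ for every content of the group. These steps read only the group and the tokens generated for it.

**Remark 1.** The proof of Theorem 2 allows the answer to be any $\mathcal V$-valued function of $Z$. It therefore covers models that stop early. It also shows that for $\tau<1$ no estimator $\hat x(Z)$ recovers every prompt with probability tending to one: take $a=0$ and compare the answers $\mathbf 1\{\hat x\notin\mathcal X\}$ and $0$. With Proposition 2, this makes $n_*$ the sharp threshold for recovery. Perturbing the generated tokens does not affect its leading term.

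**Remark 2.** If the prompt is perturbed once and that copy is reused, every answer law belongs to $\mathcal P_1$. Theorems 1(i) and 2 then apply with $n=1$, however long the generation is. The decay with $n$ is caused by drawing new perturbations.

## 4 Concluding remarks

Perturbation alone protects the worst prompt for order $L$ tokens. On a random support of density $\exp(-L^a)$, it protects a typical prompt for $(1-a+o(1))L\log L/\kappa$ tokens, and no support of that density does better. A longer guarantee must restrict the base model or change the perturbation procedure.

These results are asymptotic, with a fixed vocabulary and uniformly weighted prompts. They do not assert that trained Transformers implement our constructions. We leave open a closed form for $\kappa$ and the horizon for random insertion.

---

# Supplement

## S1 Auxiliary results and all the proofs

### S1.1 Additional results

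Since $W$ is positive, the laws $P_x$ of a given model have a common support. Likelihood ratios are taken on that support. Put $\chi=\rho^2/p+\rho^2/(p+\rho)$.

**Lemma S1 (One step).** Let $g=Tf$ for a test on $d$ tokens, and fix $x\in\mathcal V^d$. For $e\in\mathcal E_d$, set $u_e(v)=g(v|x+e)/g(v|x)-1$. Under $g(\cdot|x)$,
$$
1+u_e\ge1/B,\qquad \mathbb Eu_e=0,\qquad \sum_{e\in\mathcal E_d}\mathbb Eu_e^2\le(q-1)^2\chi .
$$

For the next lemma, let $X_0$ be a uniform prompt and let $Z\sim P_{X_0}$. Let $e_1,e_2,\dots$ be independent and uniform on $\mathcal E_L$, independently of $(X_0,Z)$. Put $X_j=X_{j-1}+e_j$, and let $P^{(j)}_y$ be the law of $Z$ given $X_j=y$.

**Lemma S2 (Local information).** Suppose that $n\le(\tau+o(1))n_*$ and $k\to\infty$. For every $\varepsilon>0$, uniformly over base models,
$$
\Pr\big\{P_{X_0}(Z)>L^{(\tau+\varepsilon)k}P^{(k)}_{X_k}(Z)\big\}\to0 .
$$

**Lemma S3 (Uniform sampling).** Let $L$ be large, $n\le L^2$ and $\Lambda\ge1$. Fix a Hamming ball of radius $k$, a subset $S$ of it and a probability distribution $\mu$ on it. For each model define
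$$
\bar P=\sum_x\mu(x)P_x,\qquad D(x)=\sum_z\big(P_x(z)-\Lambda\bar P(z)\big)_+ .
$$
Include each prompt in $\mathcal X$ independently with probability $\theta$, and put $\xi_x=\mathbf 1\{x\in\mathcal X\}/\theta$. Suppose that
$$
\theta|S|\ge\Gamma:=\Lambda B^{4k}L^{18}.
$$
Then, with probability at least $1-e^{-L^2}$, all pairs of models satisfy
$$
\Big|\operatorname*{avg}_{x\in S}(\xi_x-1)\mathrm{TV}_x(Q,Q')\Big|\le \frac{C}{L}+\operatorname*{avg}_{x\in S}\big(D(x)+D'(x)\big),
$$
where $C$ depends only on $q$.

**Lemma S4 (Tests for a block).** For every $0<\kappa'<\kappa$ there are integers $\ell,J$ and tests $f_1,\dots,f_J$ on $\ell$ tokens such that the laws $g_j=Tf_j$ have full support and
$$
\frac1J\sum_{j=1}^J\mathrm{KL}\big(g_j(\cdot|0)\,\|\,g_j(\cdot|w)\big)>\frac{\kappa'}{\ell}\qquad\text{for all }w\in\mathcal V^\ell\setminus\{0\}.
$$

**Lemma S5 (Two models from one statistic).** Fix the rules for the first $n-1$ steps. Let $H$ be a function of the perturbed prefix seen at step $n$, with $|H|\le c$. There are $Q,Q'\in\mathcal P_n$ with $\mathrm{TV}_x(Q,Q')=|\mathbb E_xH|/c$ for every $x$.

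### S1.2 Proofs of lemmas

**Proof of Lemma S1.** Let $Y$ be a perturbed copy of $x$, let $V\sim f(\cdot|Y)$, and put $r_e=T(Y|x+e)/T(Y|x)-1$. Then $u_e(v)=\mathbb E[r_e\mid V=v]$, which gives the first two claims.

Consider the $d$ vectors $e$ whose nonzero entry has a given value. The corresponding $r_e$ are independent and centred, with variance $\chi$. Since $g(v|x)u_e(v)=\mathbb E[f(v|Y)r_e]$, Bessel's inequality over these vectors gives
$$
\sum_e g(v|x)^2u_e(v)^2\le\chi\operatorname{Var}f(v|Y)\le\chi\,g(v|x)\big(1-g(v|x)\big).
$$
Divide by $g(v|x)$, sum over $v$, and sum over the $q-1$ nonzero values. ∎

**Proof of Lemma S2.** Write
$$
\lambda_e=\log\frac{P_{X_0}(Z)}{P_{X_0+e}(Z)}=A_e+M_e .
$$
Here $A_e\ge0$ is the sum over steps of the conditional KL divergences, and $M_e$ is a sum of martingale differences. Since $T$ commutes with translations, the definition of $\kappa$ gives, on every path,
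$$
\operatorname*{avg}_{e\in\mathcal E_L}A_e\le\kappa n/L. \tag{S1}
$$
We have $|\log(1+u)|\le B|u|$ when $1+u\ge1/B$. Lemma S1 and the orthogonality of martingale differences therefore give $\operatorname{avg}_e\mathbb EM_e^2=O(n/L)=O(\log L)$.

The logarithm of the ratio to be bounded is $\sum_{j\le k}I_j$, where
$$
I_j=\underbrace{\log\frac{P^{(j-1)}_{X_{j-1}}(Z)}{P^{(j-1)}_{X_j}(Z)}}_{I_j'}+\underbrace{\log\frac{P^{(j-1)}_{X_j}(Z)}{P^{(j)}_{X_j}(Z)}}_{I_j''}.
$$
Each $X_j$ is uniform, so $P^{(j)}_y=\operatorname{avg}_eP^{(j-1)}_{y-e}$. Hence $I_j\le\log(qL)$. Given $X_j$, the law of $Z$ is $P^{(j)}_{X_j}$. Thus $\mathbb E\exp(I_j'')=1$, and so $\mathbb E(I_j'')_+\le1$.

By Bayes' rule and translation invariance of the walk,
$$
\frac{P^{(j-1)}_{y+e}(z)}{P^{(j-1)}_y(z)}=\mathbb E\big[\exp(-\lambda_e)\mid X_{j-1}=y,\ Z=z\big].
$$
Jensen's inequality gives $I_j'\le\alpha_j+\gamma_j$, where $\alpha_j$ and $\gamma_j$ are the conditional expectations of $A_{e_j}$ and $|M_{e_j}|$ given $(X_{j-1},Z,e_j)$. Consequently
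$$
I_j\le\min\{\alpha_j,\log(qL)\}+\gamma_j+(I_j'')_+ .
$$

The last two terms, summed over $j$, have expectation $O(k\sqrt{\log L})$. The first term lies in $[0,\log(qL)]$. By (S1) and the independence of $e_j$, its mean given $(Z,X_0,\dots,X_{j-1})$ is at most $\kappa n/L\le(\tau+o(1))\log L$. The sum of its deviations from these conditional means has variance at most $k\log^2(qL)$. Markov's and Chebyshev's inequalities finish the proof. ∎

**Proof of Lemma S3.** Let $y$ be the centre of the ball. All approximations below are uniform on the ball.

*Step 1: describing one likelihood.* Fix $z$. Then $P_x(z)=\prod_{t\le n}g_t(x)$, where $g_t(x)=\sum_w f_t(w)T(w|x)$ and $f_t\ge0$. With $\nu_t(w)$ proportional to $f_t(w)T(w|y)$,
$$
\frac{g_t(x)}{g_t(y)}=\mathbb E_{w\sim\nu_t}\frac{T(w|x)}{T(w|y)} .
$$
The integrand lies in $[B^{-k},B^k]$. Draw $N_1=\lceil L^8B^{4k}\rceil$ strings from $\nu_t$. By Hoeffding's inequality, their empirical mean at a given $x$ has error above $L^{-3}B^{-k}$ with probability at most $2e^{-2L^2}$. There are at most $q^L$ points $x$, so some sample has relative error at most $L^{-3}$ everywhere.

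Multiply these $n$ approximations and normalize the product to have $\mu$-mean one. The result is within a factor $e^{\pm4/L}$ of $R_z(x):=P_x(z)/\bar P(z)$. It is specified by $nN_1L=O(L^{11}B^{4k})$ tokens, through a rule that does not depend on the model.

*Step 2: describing the answer law.* Define
$$
G(v|x)=\mathbb E_{z\sim\bar P}\big[\min\{R_z(x),\Lambda\}\mathbf 1\{z_n=v\}\big].
$$
Then $0\le G\le Q$ and $1-\sum_vG(v|x)=D(x)$. The integrand lies in $[0,\Lambda]$ and has mean at most one, so its variance is at most $\Lambda$.

Draw $N_2=\lceil L^4\Lambda\rceil$ transcripts from $\bar P$. By Bernstein's inequality, an error above $1/L$ at a given $(v,x)$ has probability at most $2e^{-L^2/3}$. Some sample therefore has error at most $1/L$ everywhere. Record the answer of each sampled transcript, and replace its $R_z$ by the approximation from Step 1. This specifies $G$ to within $O(1/L)$ using $O(\Gamma/L^3)$ tokens.

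Choose one model for each description that occurs. Their functions $G$ form an $O(1/L)$-net $\mathcal F$ with $\log|\mathcal F|=O(\Gamma/L^3)$. This net does not depend on $\mathcal X$.

*Step 3: sampling the support.* For fixed $h:S\to[0,1]$, Bernstein's inequality gives
$$
\Pr\big\{|\operatorname{avg}_S(\xi-1)h|>1/L\big\}\le2\exp\big(-\theta|S|/(3L^2)\big).
$$
Apply this to the functions $1$, $1-\sum_vG(v|\cdot)$ and $\frac12\sum_v|G(v|\cdot)-G'(v|\cdot)|$, for $G,G'\in\mathcal F$. The total failure probability is at most $\exp(-\Gamma/(4L^2))\le e^{-L^2}$.

Outside this event, $\operatorname{avg}_S|\xi-1|\le3$. The bounds therefore extend to all $G,G'$, with $O(1/L)$ in place of $1/L$. Finally,
$$
\Big|\mathrm{TV}_x(Q,Q')-\tfrac12\sum_v|G(v|x)-G'(v|x)|\Big|\le\tfrac12\big(D(x)+D'(x)\big).
$$
Since $|\xi-1|\le(\xi-1)+2$, we have $\operatorname{avg}_S|\xi-1|D\le O(1/L)+2\operatorname{avg}_SD$, and likewise for $D'$. Combining these bounds proves the lemma. ∎

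**Proof of Lemma S4.** Choose a test $f$ on $d$ tokens with $\kappa(f)>\kappa'$. After mixing it with a sufficiently small uniform component, we may assume it has full support. Choose a rational $\gamma\in(0,1)$ and an integer $h_0$ such that
$$
(1-\gamma)\kappa(f)>\kappa',\qquad \gamma h_0\rho\log B>\kappa'.
$$

Define a random test on $\ell$ tokens. With probability $\gamma$, it copies a uniformly chosen position. Otherwise it selects a uniform ordered $d$-tuple of distinct positions, applies to each an independent uniform permutation of $\mathcal V$ fixing $0$, and applies $f$. These permutations commute with $T$.

Let $w$ have $h\ge1$ nonzero entries. If $h\ge h_0$, copying contributes $\gamma h\rho\log B/\ell>\kappa'/\ell$ to the mean divergence.

If $h<h_0$, the tuple meets exactly one nonzero entry with probability $(1-o(1))hd/\ell$ as $\ell\to\infty$. On that event the permuted tuple is uniform on $\mathcal E_d$, so the mean divergence is $\kappa(f)/d$. This contributes $(1-o(1))(1-\gamma)h\kappa(f)/\ell$, which exceeds $\kappa'/\ell$ for large $\ell$.

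Fix such an $\ell$. The random test has rational probabilities, so it is uniform on a finite list with repetitions. ∎

**Proof of Lemma S5.** Both models follow the given rules up to step $n-1$. The first answers $1$ with probability $H_+/c$, and the second with probability $(-H)_+/c$. Otherwise they answer $0$. ∎

### S1.3 Proofs of theorems

Matrix norms below are operator norms for the supremum norm. If a stochastic matrix $M$ has all diagonal entries at least $1-\varepsilon$, with $\varepsilon<1/2$, then $\|M-I\|\le2\varepsilon$. The Neumann series gives
$$
\|M^{-1}\|\le(1-2\varepsilon)^{-1}. \tag{S2}
$$

**Proof of Theorem 1.** (i) Fix an unseen $x$. By the chain rule and (S1), the average of $\mathrm{KL}(P_x\|P_{x'})$ over its neighbours $x'$ is at most $\kappa n/L$. Over the neighbours in $\mathcal X$, the average is at most $\kappa n/(\theta L)$.

By Pinsker's and Jensen's inequalities, the average total variation distance between $Q(\cdot|x)$ and $Q(\cdot|x')$ over these neighbours is at most $\sqrt{\kappa n/(2\theta L)}$. The same holds for $Q'$. The two models agree at each such $x'$, so the triangle inequality proves (i).

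(ii) We may assume that $n/L$ exceeds a large constant. Some unseen prompt is adjacent to $\mathcal X$, and after a translation it is $0$. Let $j$ be the number of nonzero tokens in the prompt, and let $N$ be that number in a perturbed copy. Then
$$
\mathbb EN=L(1-p-\rho)+\rho j,\qquad \operatorname{Var}N\le L/4 .
$$
Put $K=(n/L)^{1/4}$, $\omega=1/(5K\sqrt L)$ and $\psi(j)=\mathbb E\exp(\mathrm i\omega N)$. We have
$$
\psi(l+1)-\psi(l)=\rho(e^{\mathrm i\omega}-1)\,\mathbb E\exp(\mathrm i\omega N_l),
$$
where $N_l$ is the perturbed count over $L-1$ positions, of which $l$ are nonzero.

Suppose that $j\le l<j'\le j+2K\sqrt L$. Then $\omega\,\mathbb E|N_l-\mathbb EN_j|\le1/2$, so $\mathbb E\exp(\mathrm i\omega N_l)$ is within $1/2$ of $\exp(\mathrm i\omega\mathbb EN_j)$. Summing over $l$ gives
$$
|\psi(j')-\psi(j)|\ge\rho\omega/4. \tag{S3}
$$

For $\lfloor(n-1)/2\rfloor$ steps, let the model output $1$ with probability $(1+\cos\omega N)/2$, and $0$ otherwise. For as many further steps, use the sine instead. Any remaining step before the last outputs $0$. From its perturbed view of these tokens, the last step forms an unbiased estimate $\hat\psi$ of $\psi(j)$ with mean squared error $O(1/n)$.

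Its own value of $N$ gives an interval of length $2K\sqrt L$ that contains $j$ except with probability $O(K^{-2})$. Let $\hat\jmath\in\{0,\dots,L\}$ minimize $|\psi(\cdot)-\hat\psi|$ in that interval, with $\hat\jmath=0$ if there is no candidate. By (S3) and Chebyshev's inequality, uniformly in $j$,
$$
\Pr\{\hat\jmath\ne j\}\le\varepsilon=O(K^{-2}+K^2L/n)=O(\sqrt{L/n}).
$$

The law of $\hat\jmath$ depends only on $j$, and so defines a stochastic matrix $M$. Take $H=(M^{-1}\mathbf 1_{\{0\}})(\hat\jmath)$. Then $\mathbb E_xH=\mathbf 1\{x=0\}$. By (S2) and Lemma S5, there are two models that agree at every nonzero prompt and have distance $1-2\varepsilon$ at $0$. ∎

**Proof of Theorem 2.** Choose $b\in(a,1-\tau)$ and $\varepsilon>0$ with $(1-b)(1-\varepsilon)>\tau+\varepsilon$. Put
$$
k=\lceil L^b\rceil,\qquad \Lambda=L^{(\tau+\varepsilon)k},\qquad \theta=\exp(-L^a).
$$
For each $y$, let $\mu_y$ be the law of $X_0$ given $X_k=y$. It is supported on the ball of radius $k$ about $y$, and $\sum_x\mu_y(x)P_x=P_y^{(k)}$. Let $D_y$ be the corresponding function in Lemma S3. Since $D_y(x)\le P_x\{z:P_x(z)>\Lambda P_y^{(k)}(z)\}$, Lemma S2 gives, uniformly over models,
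$$
\mathbb E D_{X_k}(X_0)=o(1). \tag{S4}
$$

Let $S$ be a sphere about $y$ of integer radius $w\in[(1-\varepsilon)k,k]$. Since $|S|\ge(L/w)^w$,
$$
\theta|S|\ge e^{-k}(L/k)^{(1-\varepsilon)k}=L^{((1-b)(1-\varepsilon)-o(1))k}.
$$
This exceeds $\Gamma=L^{(\tau+\varepsilon+o(1))k}$ for large $L$. There are at most $Lq^L$ pairs $(y,w)$. With probability tending to one, Lemma S3 therefore applies to all of them at once.

Let $E$ be the event $d(X_0,X_k)\ge(1-\varepsilon)k$. The expected number of pairs among $e_1,\dots,e_k$ that share a position is at most $k^2/L=o(k)$. Hence $\Pr(E)\to1$. By symmetry, given $X_k$ and $d(X_0,X_k)$, the prompt $X_0$ is uniform on the corresponding sphere. Given only $E$, it is uniform on $\mathcal X^*$.

Average the bound of Lemma S3 over the random sphere, conditionally on $E$. By (S4),
$$
\Big|\operatorname*{avg}_{x\in\mathcal X^*}(\xi_x-1)\mathrm{TV}_x(Q,Q')\Big|
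\le\frac CL+\frac{\mathbb ED_{X_k}(X_0)+\mathbb ED'_{X_k}(X_0)}{\Pr(E)}=o(1).
$$
Since $|\mathcal X|/(\theta q^L)\to1$ in probability, the first claim follows. As $\theta\le1/e$, at least half of all prompts are unseen with probability tending to one. This gives the second claim. ∎

**Proof of Theorem 3.** Let $0<\sigma<\tau'<\tau$, and apply Proposition 2 with $\sigma$ and $\tau'$. Divide the prompt into groups of size $m$. Pad the last group with virtual zeros, whose perturbations the model simulates and whose decoded values are discarded. For large $L$, processing all groups takes fewer than $n$ steps. Let unused steps output $0$.

The last step decodes every group and obtains $\hat x$. Different groups use independent randomness, so the matrix $M(x,y)=\Pr_x\{\hat x=y\}$ is a tensor product. Each factor has diagonal entries at least $1-L^{-\sigma}$. By (S2), for large $L$,
$$
\|M^{-1}\|\le(1-2L^{-\sigma})^{-L}\le\exp(3L^{1-\sigma}). \tag{S5}
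$$

For (ii), choose $\sigma>1$ and take $H=(M^{-1}\mathbf 1_{\mathcal X^*\setminus\mathcal X})(\hat x)$. Then $|H|\le1+o(1)$ and $\mathbb E_xH=\mathbf 1\{x\notin\mathcal X\}$. Apply Lemma S5.

For (i), we may now assume that $\tau\le1$. Choose $\sigma$ and $b$ with $1-\sigma<b<a$, and put $R=L^b$. If $d(\hat x,x)>R$, then more than $R/m$ groups were decoded wrongly. Chernoff's bound gives, for large $L$,
$$
\Pr_x\{d(\hat x,x)>R\}\le\big(emL^{1-\sigma}/R\big)^{R/m}\le e^{-R}.
$$
Let $h(y)=\mathbf 1\{d(y,\mathcal X)>R\}$. Then $Mh\le e^{-R}$ on $\mathcal X$, while $Mh(x)\ge1-e^{-R}$ if $d(x,\mathcal X)>2R$. Take
$$
H=\big(h-M^{-1}(\mathbf 1_{\mathcal X}\cdot Mh)\big)(\hat x).
$$
By (S5), $|H|\le1+\exp(3L^{1-\sigma}-R)=1+o(1)$. Moreover, $\mathbb E_xH$ is zero on $\mathcal X$ and equals $Mh(x)$ elsewhere.

The fraction of prompts within distance $2R$ of $\mathcal X$ is at most $2\exp(-L^a)(qL)^{2R}=o(1)$. Lemma S5 completes the proof. ∎

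**Proof of Corollary 1.** Let $0<\tau<1$. For every $a\in[0,1-\tau)$, Theorem 2 supplies a suitable support of size at most $2q^L\exp(-L^a)$. For every $a\in(1-\tau,1)$, Theorem 3(i) excludes supports of that size or smaller. The case $\tau>1$ follows from Theorem 3(ii). ∎

### S1.4 Proofs of propositions

**Proof of Proposition 1.** Copying one token gives $\kappa(f)=\rho\log B$. For the upper bound, if $1+u\ge1/B$ then
$$
u-\log(1+u)=u^2\int_0^1\frac{t\,dt}{1+tu}\le u^2\,\frac{\log B}{1-1/B}.
$$
Each divergence in $\kappa(f)$ equals $\mathbb E[u_e-\log(1+u_e)]$. The bound follows from Lemma S1 and the identity $\chi/(1-1/B)=\rho(B+1)$.

For $\beta\le1/2$, take $d=\lfloor1/\beta\rfloor$ and test whether all $d$ perturbed tokens are zero. This has probability $g=(p+\rho)^d\ge1/4$ at $0$, and $g/B$ at every $e\in\mathcal E_d$. Each divergence is at least
$$
g\log B+(1-g)\log(1-g)\ge g(\log B-1).
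$$
Since $B\ge3$, it follows that $\kappa\ge d(\log B-1)/4$. Both this bound and the upper bound have order $\beta^{-1}\log(1/\beta)$. ∎

**Proof of Proposition 2.** Choose $\kappa'<\kappa$ and $\varepsilon>0$ with $\sigma/\kappa'+3\varepsilon<\tau/\kappa$. Take $\ell,J,f_j,g_j$ from Lemma S4. All vector norms in this proof are supremum norms. By continuity, there are $\kappa''>\kappa'$ and $0<\eta<\rho/12$ such that
$$
\frac1J\sum_j\mathrm{KL}\big(\nu_j\,\|\,g_j(\cdot|w)\big)\ge\frac{\kappa''}{\ell}
\quad\text{if }w\ne0\text{ and }\max_j\|\nu_j-g_j(\cdot|0)\|\le5\eta. \tag{S6}
$$

A group consists of blocks of $\ell$ prompt tokens. Its generated tokens form a bounded number of *segments* at fixed positions, each of length of order $\log L$. The *profile* of a segment is its empirical distribution.

A step *reads* a profile by taking the empirical distribution of the perturbed segment, subtracting $p$ from each entry and dividing by $\rho$. Call the step *accurate* if all its readings are within $\eta$ of the true profiles. By Hoeffding's inequality, this has probability $1-o(1)$, uniformly over the past. Each stage below reads only the prompt and earlier stages. Its tokens are therefore independent given those stages.

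*Stage 1: estimation.* For a block with content $u$ and each $i\le\ell$, generate $\lceil\varepsilon\log L\rceil$ tokens by copying the perturbed value of $u_i$.

*Stage 2: verification.* For each $j\le J$, generate a segment of length $N=\lceil\sigma\ell\log L/(J\kappa')\rceil$. Each step forms $\hat u$ by selecting the largest entry in its reading of each Stage 1 profile. It then samples from $f_j(\cdot|\tilde u-\hat u)$, where $\tilde u$ is its perturbed copy of the block.

Let $\pi$ collect the profiles of the block from these two stages, and define
$$
\pi_v=\big((W(\cdot|v_i))_{i\le\ell},\ (g_j(\cdot|0))_{j\le J}\big),\qquad v\in\mathcal V^\ell .
$$
Call the block *irregular* if $\|\pi-\pi_u\|>\eta$. Call it *deceptive* if $\|\pi-\pi_v\|\le5\eta$ for some $v\ne u$.

Suppose that the Stage 1 profiles are within $5\eta$ of those in $\pi_v$. Since $6\eta<\rho/2$, every accurate step has $\hat u=v$. The tokens of verification segment $j$ are then conditionally i.i.d., with law $g_j(\cdot|u-v)+o(1)$. This has two consequences.

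First, take $v=u$. Hoeffding's inequality, applied to each stage, shows that the block is irregular with probability at most $L^{-c}$ for some $c>0$.

Second, take $v\ne u$. A sample of size $N$ from $g$ has empirical law $\nu$ with probability at most $\exp(-N\,\mathrm{KL}(\nu\|g))$, and there are at most $(N+1)^q$ empirical laws. By (S6) and full support, the block is deceptive with probability at most
$$
L^{-\sigma\kappa''/\kappa'+o(1)}=o(L^{-\sigma}).
$$

Fix an integer $r\ge1$ with $c(r+1)>\sigma$, and put $C_0=4\sigma/\eta^2$. Choose a prime $s\ge2r$ so large that
$$
2rC_0/s+C_0/(\ell s^2)<\varepsilon .
$$
Let the group consist of $s^2$ blocks indexed by $\mathbb F_s^2$, so that $m=\ell s^2$. Blocks are independent in Stages 1 and 2. Except with probability $o(L^{-\sigma})$, the group thus has no deceptive block and at most $r$ irregular blocks. Condition on an outcome with these properties.

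*Stage 3: repair.* The *score* of a block is $\min_v\|\pi-\pi_v\|$. An accurate step computes it to within $\eta$. Fix $2r$ directions in $\mathbb F_s^2$. For each of the $2rs$ lines in these directions and each $i\le\ell$, generate a segment of length $\lceil C_0\log L\rceil$. Each step copies perturbed position $i$ of the first block on the line whose computed score exceeds $2\eta$. If there is no such block, it outputs $0$.

Consider a block $u$ with score above $3\eta$, and a line through it that contains no other irregular block. The other blocks on that line have score at most $\eta$, so every accurate step for the line selects $u$. The tokens of its $i$th segment are therefore i.i.d. with law $W(\cdot|u_i)+o(1)$. By Hoeffding's inequality, all such profiles are within $\eta$ of $W(\cdot|u_i)$, except with probability $O(L^{-C_0\eta^2/2})=O(L^{-2\sigma})$. Condition on an outcome with this property as well.

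Every accurate step can now determine every block:

- If the computed score is at most $4\eta$, it takes a minimizer $v$. Then $\|\pi-\pi_v\|\le5\eta$, so $v=u$ because the block is not deceptive.
- Otherwise the true score exceeds $3\eta$, so the block is irregular. At most $r-1$ other blocks are irregular, and each lies on at most one of its $2r$ lines. On each remaining line, the largest entries of the Stage 3 readings spell $u$. A majority vote over the lines returns $u$.

*Stage 4: encoding.* Assign to the $q^m$ possible groups binary words of length $N'=\lceil C_0\log L\rceil$, with pairwise distances at least $N'/3$. Since $m$ is fixed, independent random words have this property with probability tending to one. Step $t$ of this stage determines the group as above and outputs symbol $t$ of its word.

The decoder reads this segment and chooses the word with the most agreements. The symbols it reads are independent, with laws $W(\cdot|c_t)+o(1)$, where $(c_t)$ is the correct word. At a position where a rival word differs, the difference of the two agreement indicators lies in $[-1,1]$ and has mean at least $\rho/2$. Hoeffding's inequality bounds the decoding error by
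$$
q^m\exp(-\rho^2N'/24)=o(L^{-\sigma}).
$$

The total error probability is therefore $o(L^{-\sigma})$. The number of generated tokens per prompt token is
$$
\Big(\varepsilon+\frac{\sigma}{\kappa'}+\frac{2rC_0}{s}+\frac{C_0}{\ell s^2}+o(1)\Big)\log L\le\frac{\tau}{\kappa}\log L
$$
for all large $L$. ∎
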